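\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A doubly logarithmic law for the decay rate of linear systems\\ with many delays and bounded gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a bound on the sum of the absolute values of the gains, a delayed feedback can stabilize an integrator faster than an instantaneous one, and two delays tuned to produce a triple characteristic root do better still. We determine how far this improvement goes as the number $N$ of delays grows. We first show that the decay rate of any linear time-invariant retarded system with finitely many pointwise delays is at most $CK\log\log D$, where $K$ is the sum of the norms of its matrices, $D\ge3$ exceeds the degree of its characteristic quasipolynomial, and $C$ is absolute. We then consider strictly proper rational plants with one input and one output. Under a necessary sign condition at the real zeros of the plant, and for every gain bound above the threshold for stabilization, the best decay rate with $N$ delays is asymptotic to $c\log\log N$. The constant $c>0$ is given by an extremal problem, and $0.69<c\le1$ for the integrator with unit gain bound. For the integrator, we also show that assigning a dominant real root of maximal multiplicity is optimal with two delays, but yields only bounded rates as $N\to\infty$.
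\end{abstract}

\section{Introduction}

Delays can be put into a feedback loop on purpose. For instance, a chain of integrators can be stabilized by a combination of delayed position measurements \citep{NM}, provided that there are enough of them \citep{KNMM}. If arbitrarily large gains are allowed, such combinations can imitate derivatives of the output. To measure what the delays themselves contribute, one should therefore bound the gains and ask how fast the closed loop can be made.

The systems considered in this paper have the form
\begin{equation}\label{eq:sys}
x'(t)=\sum_{j=0}^N A_jx(t-\tau_j),\qquad x(t)\in\mathbb R^d,
\end{equation}
with real matrices $A_j$, $\tau_0=0$, and $\tau_j\ge0$. We call $\sum_j\|A_j\|$ the \emph{gain} of \eqref{eq:sys}, using the Euclidean operator norm. The characteristic function and the \emph{decay rate} are
\[
\Delta(s)=\det\Bigl(sI-\sum_{j=0}^NA_je^{-s\tau_j}\Bigr),\qquad
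\gamma(\Delta)=-\max\{\Real s\mid\Delta(s)=0\}.
\]
The number $\gamma(\Delta)$ is the supremum of the $\gamma$ for which all solutions are $O(e^{-\gamma t})$; see \citet{HVL}. One can write $\Delta(s)=\sum_kp_k(s)e^{-r_ks}$ with nonzero polynomials $p_k$ and distinct $r_k\ge0$. The \emph{degree} of this quasipolynomial is $\sum_k(\deg p_k+1)-1$, and it bounds the multiplicity of every root.

Since $\Delta$ usually has infinitely many roots, $\gamma(\Delta)$ is hard to optimize. One successful approach rests on \emph{multiplicity-induced-dominancy} (MID): in suitable classes of equations, a real root of maximal multiplicity is \emph{dominant}, meaning that no root lies to its right. For scalar equations of arbitrary order with one delay, this is due to \citet{MBN} and \citet{BMN}. The first-order equation with two delays was studied by \citet{F21}, and the proof for all pairs of delays was completed by \citet{F23}.

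The latter paper applies MID to the integrator $y'=u$ with the feedback
\begin{equation}\label{eq:fb}
u(t)=-\sum_{j=1}^Na_jy(t-\tau_j),\qquad a_j\in\mathbb R,\quad \tau_j\ge0,
\end{equation}
under the constraint $\sum_j|a_j|\le1$. Without delay, the best decay rate is $1$. With one delay it is $e$, as follows from \citet{Hayes}; see \citet{MK} for a matrix version. With two delays, the best triple root gives about $3.353$. \citet[Remark~5.1 and Section~6]{F23} ask whether this last value is optimal, and express the hope that MID with more delays will give better rates without large gains. They also observe numerically that MID can fail with three delays. We know of no earlier result deciding whether the achievable rates are bounded as $N\to\infty$.

We answer these questions, and determine the growth in $N$ for general plants. Let $P$ and $Q$ be coprime real polynomials, with $P$ monic of degree $n$ and $Q\neq0$ of degree $m<n$. The plant with transfer function $Q/P$ under the feedback \eqref{eq:fb} has the characteristic function
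\begin{equation}\label{eq:cl}
\Delta(s)=P(s)+Q(s)\sum_{j=1}^Na_je^{-s\tau_j}.
\end{equation}
Let $\gamma_N(K)$ be the supremum of $\gamma(\Delta)$ over all delays and all gains with $\sum_j|a_j|\le K$. Our main result, Theorem~\ref{thm:main}, assumes that $P$ is positive at the real zeros of $Q$ and that $K$ exceeds the threshold for stabilization. It states that
\[
\gamma_N(K)\sim\frac{\log\log N}{T(K)}\qquad(N\to\infty),
\]
where $T(K)\in(0,\infty)$ is the value of an extremal problem for distributed delays. Thus any gain budget above the threshold permits every decay rate $\gamma$, but the least number of delays that achieves $\gamma$ is $\exp\exp((T(K)+o(1))\gamma)$. Equally spaced delays attain these asymptotics. If the sign condition fails, the rates are bounded independently of $N$ and $K$.

After the preliminaries of Section~\ref{sec:prelim}, we prove in Section~\ref{sec:two} that the two-delay design of \citet{F23} is optimal. Section~\ref{sec:upper} gives a doubly logarithmic upper bound for all systems \eqref{eq:sys}. Section~\ref{sec:mid} shows that, for first-order scalar equations of bounded gain, dominant real roots of maximal multiplicity give only bounded rates. The main result is proved in Section~\ref{sec:general}, and its constant is estimated for the integrator in Section~\ref{sec:illus}. Besides classical complex analysis, the upper bound uses the Tur\'an-type inequality of \citet{Nazarov}.

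\section{Definitions and preliminary results}\label{sec:prelim}

We write $\widehat f$ for the Laplace transform of a function or measure $f$ on $[0,\infty)$.

\begin{defn}
For $K>0$ and an integer $D\ge3$, let $\mathcal C(K,D)$ be the set of characteristic functions of degree less than $D$ of systems \eqref{eq:sys} with gain at most $K$. The integers $d$, $N$ and the delays are arbitrary.
\end{defn}

The characteristic function of \eqref{eq:sys} is a polynomial of total degree $d$ in $s,e^{-s\tau_1},\dots,e^{-s\tau_N}$, so its degree as a quasipolynomial is less than $(N+2)^d$. If $(A,b,c)$ is a realization of $Q/P$ of dimension $n$ and $\sum_j|a_j|\le K$, then the function \eqref{eq:cl} satisfies
\begin{equation}\label{eq:member}
\Delta\in\mathcal C\bigl(\|A\|+K\|bc\|,\ (n+1)(N+1)\bigr),\qquad\text{with } d=n.
\end{equation}
Replacing $\Delta(s)$ by $\rho^{-d}\Delta(\rho s)$, with $\rho>0$, multiplies the delays by $\rho$ and divides both the gain and the decay rate by $\rho$.

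\begin{defn}
The \emph{stabilization threshold} $K_*\in[0,\infty]$ of $Q/P$ is the infimum of $\sum_j|a_j|$ over all feedbacks \eqref{eq:fb}, with any $N$, for which $\gamma(\Delta)>0$.
\end{defn}

Limits of faster and faster feedbacks will be distributed delays whose characteristic function has no root at all. For a finite real Borel measure $\mu$ on $[0,\infty)$, let $\|\mu\|$ be its total variation and put $\Delta_\mu=P+Q\widehat\mu$. The feedback \eqref{eq:fb} corresponds to $\mu=\sum_ja_j\delta_{\tau_j}$.

\begin{defn}\label{def:adm}
Let $T>0$. An entire function $h$ \emph{has horizon $T$} if, for some constant $C$,
\[
|h(s)|\le C\bigl(1+e^{-T\Real s}\bigr)\qquad(s\in\mathbb C).
\]
A measure $\mu$ is \emph{$T$-admissible} if $\widehat\mu$ extends to an entire function, $\Delta_\mu$ has no root in $\mathbb C$, and $\Delta_\mu'/\Delta_\mu$ has horizon $T$. We set
\[
T(K)=\inf\{T>0\mid\text{some $\mu$ with $\|\mu\|\le K$ is $T$-admissible}\}.
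\]
\end{defn}

The next two propositions interpret this definition in the time domain.

\begin{prop}\label{prop:trace}
Assume that \eqref{eq:sys} has gain at most $K$, and let $h=\Delta'/(d\Delta)$. Then $h=\widehat\chi$ on $\Real s>K$, where $\chi$ is real and $|\chi(t)-1|\le e^{Kt}-1$. In particular, $|h(s)|\le1/K$ for $\Real s\ge2K$.
\end{prop}

\begin{proof}
Let $X$ be the fundamental solution, which satisfies $X(t)=I+\sum_{\tau_j\le t}A_j\int_0^{t-\tau_j}X$. By Gronwall's inequality, $\|X(t)\|\le e^{Kt}$. Since $\widehat X(s)=(sI-\sum_jA_je^{-s\tau_j})^{-1}$, Jacobi's formula gives $h=\widehat\chi$ with
\begin{equation}\label{eq:chi}
\begin{aligned}
\chi(t)&=\frac1d\tr\Bigl[X(t)+\sum_{\tau_j\le t}\tau_jA_jX(t-\tau_j)\Bigr]\\
&=1+\frac1d\sum_{\tau_j\le t}\tr\Bigl(A_j\Bigl[\int_0^{t-\tau_j}X(r)\,dr+\tau_jX(t-\tau_j)\Bigr]\Bigr).
\end{aligned}
\end{equation}
The last bracket has norm at most $\int_0^te^{Kr}dr$, which gives the bound.
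\end{proof}

\begin{prop}\label{prop:support}
If $|\chi(t)|\le e^{Kt}$ and $\widehat\chi$ extends to an entire function $h$ with horizon $T$, then $\chi=0$ almost everywhere on $(T,\infty)$.
\end{prop}

\begin{proof}
Laplace inversion gives
\[
\int_0^t(t-r)\chi(r)\,dr=\frac1{2\pi i}\int_{\Real s=2K}\frac{h(s)e^{st}}{s^2}\,ds.
\]
For $t>T$, we may move the line of integration to $\Real s=-\infty$. The result is the residue $h(0)t+h'(0)$, whose second derivative in $t$ vanishes.
\end{proof}

\section{The integrator with two delays}\label{sec:two}

We begin with the question left open by \citet[Remark~5.1]{F23}.

\begin{thm}\label{thm:two}
For the integrator, that is, $P(s)=s$ and $Q=1$, and for every $K>0$,
\[
\gamma_2(K)=eK\max_{0<\lambda<1}\frac{1-\lambda^2}{e^{-\lambda}+\lambda^2e^{-1/\lambda}}\approx3.353\,K.
\]
This rate is attained by a feedback with a dominant real root of multiplicity $3$.
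\end{thm}

\begin{proof}
Put $J(\lambda)=(e^{-\lambda}+\lambda^2e^{-1/\lambda})/(e(1-\lambda^2))$. This function equals $(1-\lambda+O(\lambda^2))/e$ near $0$ and tends to infinity at $1$. It therefore attains a minimum $J_*<1/e$ on $(0,1)$.

Consider a feedback with decay rate $\gamma>0$. Allowing a zero gain, we may assume that $0\le\tau_1<\tau_2$. With $t_j=\gamma\tau_j$ and $b_j=a_je^{t_j}/\gamma$, the function
\[
F(z)=\gamma^{-1}\Delta(\gamma(z-1))=z-1+b_1e^{-t_1z}+b_2e^{-t_2z}
\]
has no root in $\Real z>0$. We must show that
\[
R:=\frac{|a_1|+|a_2|}{\gamma}=|b_1|e^{-t_1}+|b_2|e^{-t_2}\ge J_*.
\]

Let $b_1^*=(t_2-1)/(t_2-t_1)$ and $b_2^*=(1-t_1)/(t_2-t_1)$, so that $b_1^*+b_2^*=t_1b_1^*+t_2b_2^*=1$. Put $\beta_j=b_j-b_j^*$. On $(0,\infty)$ we have $F>0$ and, by Lemma~\ref{lem:GL}, $F'+\frac{t_2}2F>0$. Letting $z\to0^+$ gives
\[
-\beta_1\le\beta_2\le(1-2t_1/t_2)\beta_1.
\]
Hence $|\beta_2|\le\beta_1$, and for either sign
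\begin{equation}\label{eq:pm}
R\ge b_1e^{-t_1}\pm b_2e^{-t_2}\ge b_1^*e^{-t_1}\pm b_2^*e^{-t_2}.
\end{equation}

If $t_2\le1$, then $R\ge(b_1+b_2)/e\ge1/e$. If $t_1\le1<t_2$, then $b_1^*,b_2^*\ge0$, and \eqref{eq:pm} and Jensen's inequality give $R\ge1/e$.

Suppose finally that $t_1>1$. Two applications of Lemma~\ref{lem:GL} show that
\[
(1+t_1^{-1}\partial_z)(1+t_2^{-1}\partial_z)F=z-1+t_1^{-1}+t_2^{-1}
\]
has no positive root. Hence $\lambda=t_1-1$ lies in $(0,1)$ and $t_2\le1+1/\lambda$. The minus sign in \eqref{eq:pm} gives
\[
R\ge e^{-t_1}+\frac{t_1-1}{t_2-t_1}\bigl(e^{-t_1}+e^{-t_2}\bigr).
\]
The right-hand side decreases with $t_2$ and equals $J(\lambda)$ at $t_2=1+1/\lambda$. Thus $R\ge J_*$ in all cases.

Conversely, take $t_1=1+\lambda$, $t_2=1+1/\lambda$, and $b_j=b_j^*$. Then $R=J(\lambda)$ and $F(0)=F'(0)=F''(0)=0$. A real triple root of a first-order scalar equation with two delays is dominant, by \citet[Theorem~3.1]{F23}. Choosing $\lambda$ to minimize $J$ and $\gamma=K/J_*$ concludes the proof.
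\end{proof}

For $N$ delays, repeated use of Lemma~\ref{lem:GL} gives $\gamma(\Delta)\le\sum_j1/\tau_j$, which depends on the delays. A bound that is uniform in the delays requires a different method.

\section{A bound for arbitrary retarded systems}\label{sec:upper}

In this section and the next, $C$ and $C_1$ denote absolute constants, and $C$ may change from line to line.

\begin{thm}\label{thm:upper}
Let $\Gamma_D=\sup\{\gamma(\Delta)/K\mid K>0,\ \Delta\in\mathcal C(K,D)\}$. Then
\[
\limsup_{D\to\infty}\frac{\Gamma_D}{\log\log D}\le\frac1{\log2}.
\]
Moreover, $\gamma(\Delta)\le CK\log\log D$ for all $K>0$, $D\ge3$, and $\Delta\in\mathcal C(K,D)$.
\end{thm}

In particular, in any fixed dimension, a system \eqref{eq:sys} of gain $K$ has decay rate at most $(1/\log2+o(1))K\log\log N$, whatever its delays.

The two logarithms have different origins. The first comes from the next proposition, which is the main estimate of the paper. Its proof starts from a bound of order $D$ for the logarithm of the normalized characteristic function. This bound implies that the delayed terms are of moderate size at all frequencies beyond a power of $D$. A short linear recurrence then transfers this information back to the low frequencies.

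\begin{prop}\label{prop:key}
Let $\Delta\in\mathcal C(K,D)$ come from a system of dimension $d$, and assume that it has no root in $\Real s>-\gamma$, where $\gamma\ge2K$. Then
\[
F(z):=\gamma^{-d}\Delta(\gamma z)=(z+2)^de^{d\,g(z)}\qquad(\Real z>-1)
\]
for a holomorphic function $g$ such that, for every $\theta\in(0,1]$,
\begin{equation}\label{eq:key}
|g(z)|\le C\theta^{-3}\log D\qquad(\Real z\ge-1+\theta).
\end{equation}
Moreover, $h=\Delta'/(d\Delta)$ satisfies
\begin{equation}\label{eq:keyh}
|h(s)|\le C\theta^{-4}\gamma^{-1}\log D\qquad(\Real s\ge-(1-\theta)\gamma).
\end{equation}
\end{prop}

\begin{proof}
On $\Real z>-1$, the function $F(z)/(z+2)^d$ has no root and tends to $1$ as $|z|\to\infty$. We choose the branch $g$ that tends to $0$ at infinity. It is bounded on each half-plane $\Real z\ge x$ with $x>-1$, so the maximum principle and Poisson's formula apply there.

We have $F(z)/(z+2)^d=\det(I-B(z))$, where
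\[
B(z)=\frac1{z+2}\Bigl(2I+\gamma^{-1}\sum_jA_je^{-\gamma\tau_jz}\Bigr).
\]
For $\Real z\ge1$ we have $\|B(z)\|\le\frac5{2|z+2|}\le\frac56$. Hence $g=-\frac1d\sum_{k\ge1}\tr(B^k)/k$ there, and
\begin{equation}\label{eq:right}
|g(z)|\le\frac{15}{|z+2|}\le5\qquad(\Real z\ge1).
\end{equation}

Put $\delta=\theta/4$ and $x_k=-1+k\delta$. For $k\in\{1,3\}$ and $M\ge1$, we have the implication
\begin{equation}\label{eq:BC}
\Real g\le M\text{ on }\Real z=x_k\quad\Longrightarrow\quad|g|\le CM/\delta\text{ on }\Real z\ge x_{k+1}.
\end{equation}
Indeed, the hypothesis extends to $\Real z\ge x_k$. The Borel--Carath\'eodory inequality in the disk of center $1+iy$ and radius $1-x_k$, together with \eqref{eq:right}, bounds $|g(x_{k+1}+iy)|$. The maximum principle extends this bound to the half-plane.

\emph{Step 1: a bound of order $D$.} For every real $x$, the function $y\mapsto F(x+iy)$ belongs to the class $\mathcal E_D$ of Appendix~\ref{app}. Apply Lemma~\ref{lem:mean} with $x=x_1$ and $b=1-x_1$. Poisson's formula holds for both $\Real g$ and $\log|z+2|$, so we obtain
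\[
\log|F(x_1+iy)|\le\log|F(1+iy)|+CD\qquad(y\in\mathbb R).
\]
Since $|3+iy|\le3|x_1+2+iy|$, this and \eqref{eq:right} give $\Real g\le CD$ on $\Real z=x_1$. By \eqref{eq:BC}, $|g|\le CD/\delta$ on $\Real z\ge x_2$.

\emph{Step 2: high frequencies.} Fix $y\in\mathbb R$ and consider $g(z)e^{(z-iy)^2}$ in the strip $x_2\le\Real z\le1$. Its modulus is at most $CD/\delta$ on the left boundary. By \eqref{eq:right}, it is at most $C/(1+|y|)$ on the right boundary. Since $(x_3-x_2)/(1-x_2)\ge\delta/2$, the three-lines theorem gives
\[
|g(x_3+iy)|\le C_1D\delta^{-1}(1+|y|)^{-\delta/2},
\]
with $C_1\ge1$. Thus $|g(x_3+iy)|\le1$ whenever $|y|\ge L:=(C_1D/\delta)^{2/\delta}$.

\emph{Step 3: low frequencies.} Let $|y|<L$. The points $y+2lL$ with $1\le l\le D^3$ lie in $[L,3D^3L]$, where Step~2 applies. Lemma~\ref{lem:rec} therefore gives
\[
|F(x_3+iy)|\le e^3D^3\bigl(5eD^3L\bigr)^d.
\]
As $|x_3+2+iy|\ge1$, we conclude that, on the whole line $\Real z=x_3$,
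\[
\Real g\le C+6\log D+\log L\le C\delta^{-2}\log D.
\]
Now \eqref{eq:BC} gives \eqref{eq:key}. Finally, $\gamma h(\gamma z)=g'(z)+1/(z+2)$, so \eqref{eq:keyh} follows from Cauchy's estimate and \eqref{eq:key} with $\theta/2$ in place of $\theta$.
\end{proof}

The second logarithm appears on comparing the bound $\log D$ with exponential growth in $-\Real s$.

\begin{prop}\label{prop:compact}
Let $K,T>0$ and $D_k\to\infty$. Let $\Delta_k\in\mathcal C(K,D_k)$ come from a system of dimension $d_k$ and have no root in $\Real s>-\gamma_k$, where $\gamma_k=T^{-1}\log\log D_k$. Then a subsequence of $h_k=\Delta_k'/(d_k\Delta_k)$ converges locally uniformly on $\mathbb C$ to an entire function with horizon $T$.
\end{prop}

\begin{proof}
Fix $\theta\in(0,1)$ and put $T'=T/(1-\theta)$. For large $k$, \eqref{eq:keyh} gives $|h_k|\le K^{-1}e^{T\gamma_k}$ on $\Real s\ge-(1-\theta)\gamma_k$. By Proposition~\ref{prop:trace}, $|h_k|\le K^{-1}$ on $\Real s\ge2K$. Hence $h_k(s)e^{T'(s-2K)}$ is bounded in the strip $-(1-\theta)\gamma_k\le\Real s\le2K$ and has modulus at most $K^{-1}$ on its boundary. The three-lines theorem gives
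\[
|h_k(s)|\le K^{-1}\max\bigl\{1,e^{T'(2K-\Real s)}\bigr\}\qquad(\Real s\ge-(1-\theta)\gamma_k).
\]
Montel's theorem provides a convergent subsequence. Its limit satisfies this bound on $\mathbb C$ for every $T'>T$, and hence also for $T'=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By scaling, we may take $K=1$. Suppose that the upper limit, possibly infinite, exceeds $1/\log2$. Then there are $T<\log2$ and a sequence $\Delta_k$ as in Proposition~\ref{prop:compact}. Let $\chi_k$ be given by Proposition~\ref{prop:trace}. Along a subsequence, $h_k$ converges to a function $h$ with horizon $T$, and $e^{-t}\chi_k$ converges weak-$*$ in $L^\infty(0,\infty)$ to some $e^{-t}\chi$.

Then $h=\widehat\chi$ on $\Real s>1$, and $\chi(t)\ge2-e^t>0$ almost everywhere on $(T,\log2)$. This contradicts Proposition~\ref{prop:support} and proves the first assertion. Since $\Gamma_D$ is nondecreasing, it is finite for every $D\ge3$, and the second assertion follows.
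\end{proof}

\section{Roots of maximal multiplicity}\label{sec:mid}

A root of maximal multiplicity can move to the left much faster than Theorem~\ref{thm:upper} allows for the decay rate. With $H_N=\sum_{j\le N}1/j$, the function
\[
s+H_N-\sum_{k=1}^N\frac{(1-e^{-s-H_N})^k}k=s+\sum_{j=1}^N\frac{(-1)^{j-1}}j\binom Nje^{-jH_N}e^{-js}
\]
has a root of multiplicity $N+1$ at $-H_N\sim-\log N$, and its gain is at most $\sum_j1/(j\cdot j!)<2$. We now show that such a root can be dominant only within a bounded distance of the origin.

\begin{thm}\label{thm:mid}
Let $\Delta(s)=s+a_0+\sum_{j=1}^Na_je^{-s\tau_j}$ with real $a_j$ and $0<\tau_1<\dots<\tau_N$, and put $K=\sum_{j=0}^N|a_j|$. If $\Delta$ has a dominant real root of multiplicity $N+1$, then $\gamma(\Delta)\le CK$, where $C$ is absolute.
\end{thm}

\begin{proof}
Let $s_0$ be this root and put $\sigma_k=\sum_{j=1}^k1/\tau_j$. Starting from $\Delta_N=\Delta$, define
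\[
\Delta_{k-1}(s)=\bigl(\Delta_k+\tau_k^{-1}\Delta_k'\bigr)(s-1/\tau_k)\qquad(k=N,\dots,1).
\]
This operation preserves $s+a_0$ and removes the delay $\tau_k$. For $1\le j<k$, it multiplies the coefficient of $e^{-s\tau_j}$ by $(1-\tau_j/\tau_k)e^{\tau_j/\tau_k}\in(0,1)$. Thus $\Delta_k\in\mathcal C(K,k+2)$ for $k\ge1$.

By induction and Lemma~\ref{lem:GL}, the point $s_0+\sigma_N-\sigma_k$ is a dominant root of $\Delta_k$ of multiplicity $k+1$. Since $\Delta_0(s)=s+a_0$, this point is $-a_0-\sigma_k$. In particular, the delayed coefficient of $\Delta_1$ is $e^{-1-a_0\tau_1}/\tau_1$, and it is at most $K$. Considering separately $\tau_1\le1/K$ and $\tau_1>1/K$, we get $1/\tau_j\le1/\tau_1\le e^2K$ for all $j$.

The functions $f_k(x)=\Delta_k(x-a_0-\sigma_k)$ satisfy $f_0(x)=x$, $f_k(0)=0$, and $f_k+f_k'/\tau_k=f_{k-1}$. For $x\ge0$ this gives $0\le f_k(x)\le\tau_k\int_0^xf_{k-1}$, and therefore
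\begin{equation}\label{eq:flat}
f_k(x)\le\frac{\tau_1\cdots\tau_k\,x^{k+1}}{(k+1)!}\le x\Bigl(\frac{e\tau_kx}k\Bigr)^k.
\end{equation}

We may assume that $\sigma_N\ge3K$. Let $k_0\ge1$ be the first index with $\sigma_{k_0}\ge3K$, so that $\sigma_{k_0}\le(3+e^2)K$. Fix $k>k_0$ and put $\gamma=a_0+\sigma_k$. Then $\gamma\ge2K$ and $\frac23\sigma_k\le\gamma\le\frac43\sigma_k$. Take $x=k/(e^2\tau_k)$ and $\theta=x/\gamma$. Since $\sigma_k\ge k/\tau_k$, we have $\theta<1$.

Apply Proposition~\ref{prop:key} to $\Delta_k$. By \eqref{eq:flat}, $F(-1+\theta)=f_k(x)/\gamma\le e^{-k}$, so $\Real g(-1+\theta)\le-k$. Hence $k\le C\theta^{-3}\log(k+2)$, which gives
\[
1-\frac{\sigma_{k-1}}{\sigma_k}=\frac1{\tau_k\sigma_k}\le Ck^{-4/3}\bigl(\log(k+2)\bigr)^{1/3}.
\]
The left-hand side is also at most $1/k\le1/2$, and the right-hand side is summable. Multiplying the ratios $\sigma_k/\sigma_{k-1}$ gives $\sigma_N\le C\sigma_{k_0}\le CK$. Since $\gamma(\Delta)=a_0+\sigma_N$, the proof is complete.
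\end{proof}

Unbounded rates must therefore come from another construction. In the next section we remove all the roots by means of a distributed delay, and then discretize it.

\section{General statement}\label{sec:general}

\begin{thm}\label{thm:main}
Let $P$ and $Q\ne0$ be coprime real polynomials with $P$ monic and $\deg Q<\deg P$. Consider the condition
\begin{equation}\label{eq:sign}
P(z)>0\quad\text{for every real root $z$ of $Q$}.
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:sign} holds, then $K_*<\infty$. For every $K>K_*$, we have $0<T(K)<\infty$ and
\[
\lim_{N\to\infty}\frac{\gamma_N(K)}{\log\log N}=\frac1{T(K)}.
\]
The limit is the same if the delays are required to have the form $\tau_j=j\ell$, with $\ell>0$ free.
\item[(b)] If \eqref{eq:sign} fails, then $\gamma_N(K)$ is bounded above independently of $N$ and $K$.
\end{enumerate}
\end{thm}

Condition \eqref{eq:sign} is void for plants without real zeros. For $y'+a_0y=u$, one has $K_*=\max\{0,-a_0\}$. For a chain of integrators of any length, scaling shows that $K_*=0$.

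The lower bound rests on two propositions. In their proofs, constants may depend on the plant and on the measure given in the statement. We fix a smooth function $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and write $\eta_S(t)=\eta(t-S)$.

\begin{prop}\label{prop:exist}
Assume \eqref{eq:sign}, and let $\mu_0=\sum_ja_j\delta_{\tau_j}$ be a stabilizing feedback \eqref{eq:fb}. For every $\varepsilon>0$, there are $T>0$ and a $T$-admissible measure $\mu$ with $\|\mu-\mu_0\|<\varepsilon$.
\end{prop}

\begin{proof}
Write $\Delta_0=\Delta_{\mu_0}$. Choose $0<\alpha<\alpha'<\gamma(\Delta_0)$ so that $Q$ has no root on $\Real s=-\alpha$, and put
\[
H=\{s\mid\Real s\ge-\alpha\},\qquad\|f\|_*=\sup_{s\in H}(1+|s|)^{n+1}|f(s)|.
\]

\emph{Step 1: removing the roots.} By \eqref{eq:chi}, $\Delta_0'/\Delta_0=\widehat\xi$, where $\xi=n\chi$ is a linear combination of translates of entries of the fundamental solution $X$. We have $X(t)=O(e^{-\alpha't})$ \citep{HVL}. Differentiating the equation repeatedly shows that, for large $t$, $X$ is of class $C^{n+1}$ and its derivatives up to this order are also $O(e^{-\alpha't})$. The same then holds for $\xi$.

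Put $\varphi_S(t)=(1-\eta_S(t))\xi(t)/t$. Integration by parts gives $\|\widehat\varphi_S\|_*\to0$ as $S\to\infty$. On $H$, the function $E_S=\Delta_0e^{\widehat\varphi_S}$ satisfies
\[
E_S'/E_S=\widehat\xi-\widehat{t\varphi_S}=\widehat{\eta_S\xi},
\]
and the right-hand side is entire. Hence $E_S$ extends to an entire function without roots. It is real on $\mathbb R$ and positive near $+\infty$, so it is positive on $\mathbb R$.

\emph{Step 2: interpolation at the roots of $Q$.} If $Q$ is constant, take $k=0$ and skip this step. Otherwise, let $V=\mathbb R[s]/(Q)$, with any norm. If $f$ is holomorphic near the roots of $Q$ and $f(\bar s)=\overline{f(s)}$, denote by $[f]\in V$ the class of its Hermite interpolation polynomial. Split $V=V_+\oplus V_-$ according to the roots of $Q$ inside and outside $H$.

Let $\Lambda=-\widehat\varphi_S$ near the roots in $H$. Near the other roots, let $\Lambda$ be a branch of $\log(P/E_S)$ that is symmetric under conjugation. Such a branch exists by coprimeness and \eqref{eq:sign}. Since $[\Delta_0]=[P]$, we have $[E_Se^\Lambda]=[P]$. Write $[\Lambda]=v_++v_-$ with $v_\pm\in V_\pm$. By Cauchy's estimates, $v_+\to0$ as $S\to\infty$.

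The map $k\mapsto[\widehat k]$ from $C_c^\infty((0,1);\mathbb R)$ to $V$ is onto, because the functions $t^le^{-zt}$ are linearly independent on $(0,1)$. Fix a linear right inverse $\mathcal R$. For $\tau>0$, put
\[
k(t)=(\mathcal Rv_+)(t)+\bigl(\mathcal R([e^{\tau s}]v_-)\bigr)(t-\tau).
\]
Then $[\widehat k]=[\Lambda]$ and
\[
\|\widehat k\|_*\le C|v_+|+Ce^{\alpha\tau}\bigl|[e^{\tau s}]v_-\bigr|.
\]
For fixed $S$, the last term tends to $0$ as $\tau\to\infty$, because the roots associated with $V_-$ have real part less than $-\alpha$.

\emph{Step 3: the feedback.} Given $\delta\in(0,1)$, choose first $S$ and then $\tau$ so that $f=\widehat\varphi_S+\widehat k$ satisfies $\|f\|_*\le\delta$. The entire function $E=E_Se^{\widehat k}$ has no root. Its logarithmic derivative is the Laplace transform of the bounded, compactly supported function $\eta_S\xi-tk$, so it has horizon $T$ for some $T$.

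By Step~2, $\Phi=(E-\Delta_0)/Q$ is entire. On $H$,
\[
|E-\Delta_0|=|\Delta_0|\,|e^f-1|\le\frac{C\delta}{1+|s|}.
\]
Using the maximum principle on fixed small disks around the roots of $Q$ in $H$, we get $|\Phi(s)|\le C\delta/(1+|s|)$ on $H$. By the Paley--Wiener theorem, $\Phi=\widehat\nu$ for a real function $\nu$ on $[0,\infty)$ with $\|e^{\alpha t}\nu\|_{L^2}\le C\delta$. Hence $\|\nu\|_{L^1}\le C\delta$, with $C$ independent of $\delta$. The measure $\mu=\mu_0+\nu\,dt$ satisfies $\Delta_\mu=E$ and has the required properties for small $\delta$.
\end{proof}

\begin{prop}\label{prop:disc}
Let $\mu$ be $T$-admissible. There is a constant $C_0$ such that, for every $\gamma\ge1$ and every integer $N\ge\exp(C_0\gamma e^{T\gamma})$, some feedback \eqref{eq:fb} with delays $\tau_j=j\ell$ and $\sum_j|a_j|\le\|\mu\|$ has decay rate at least $\gamma$.
\end{prop}

\begin{proof}
Put $M=e^{T\gamma}$. In a fixed right half-plane, $\frac12\le|\Delta_\mu(s)/s^n|\le2$. Integrating $\Delta_\mu'/\Delta_\mu$ along horizontal segments starting from that half-plane, we obtain
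\begin{equation}\label{eq:twosided}
e^{-CM}(1+|s|)^n\le|\Delta_\mu(s)|\le e^{CM}(1+|s|)^n\qquad(\Real s\ge-\gamma-1).
\end{equation}
The function $\widehat\mu=(\Delta_\mu-P)/Q$ is bounded on a fixed disk containing the roots of $Q$ in its interior. Hence $|\widehat\mu(s)|\le e^{CM}(1+|s|)^{n-m}$ for $\Real s\ge-\gamma-1$.

We first truncate $\mu$. The entire function $\psi(w)=-\int_0^1\eta'(t)e^{wt}dt$ decreases faster than any power in vertical strips, and $\psi(0)=1$. For $\Real w>0$ we have $\int_{\mathbb R}\eta(t)e^{wt}dt=\psi(w)/w$. Fourier inversion and Fubini's theorem give, for $S>0$ and $\Real s\ge-\gamma$,
\[
\widehat{\eta_S\mu}(s)=\frac1{2\pi i}\int_{\Real w=\gamma+1}\frac{\psi(w)}w\,e^{wS}\,\widehat\mu(s+w)\,dw.
\]
Moving the line to $\Real w=-1$ crosses a pole with residue $\widehat\mu(s)$, and therefore
\[
\bigl|\widehat{\eta_S\mu}(s)-\widehat\mu(s)\bigr|\le e^{CM-S}(1+|s|)^{n-m}.
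\]

Next, put $\ell=(S+1)/N$ and $a_j=(\eta_S\mu)\bigl([(j-1)\ell,j\ell)\bigr)$ for $1\le j\le N$. Then $\sum_j|a_j|\le\|\mu\|$ and, for $\Real s\ge-\gamma$,
\[
\Bigl|\sum_ja_je^{-sj\ell}-\widehat{\eta_S\mu}(s)\Bigr|\le\|\mu\|\,\ell\,|s|\,e^{\gamma(S+1)}.
\]
Since $m+1\le n$, the characteristic function $\Delta$ of this feedback satisfies
\[
|\Delta(s)-\Delta_\mu(s)|\le C(1+|s|)^n\Bigl(e^{CM-S}+\frac{(S+1)e^{\gamma(S+1)}}N\Bigr)\qquad(\Real s\ge-\gamma).
\]
Take $S=C'M$ with $C'$ large, and then $C_0$ large. The right-hand side is then smaller than the lower bound in \eqref{eq:twosided}, so $\Delta$ has no root in $\Real s\ge-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \eqref{eq:sign} fails, coprimeness gives a real root $z$ of $Q$ with $\Delta(z)=P(z)<0$ for every feedback. Thus $\Delta$ has a real root larger than $z$, which proves (b). From now on, assume \eqref{eq:sign}.

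\emph{The threshold is finite.} We use the theorem of \citet{YBL}; see also \citet[Section~3.2]{Vid}. It states that a strictly proper real rational plant can be stabilized by a stable proper rational controller if and only if it has an even number of real poles, counted with multiplicity, between any two of its zeros in $[0,+\infty]$. This condition follows from \eqref{eq:sign}, since $P$ is monic.

The transfer function of such a controller is $\widehat\mu$ for a finite measure $\mu$, and $|\Delta_\mu(s)|\ge c(1+|s|)^n$ on $\Real s\ge0$ for some $c>0$. Restrict $\mu$ to $[0,S)$ and move its mass to a grid of step $\ell$. On $\Real s\ge0$, this changes $\widehat\mu(s)$ by at most $|\mu|([S,\infty))+\|\mu\|\ell|s|$. For large $S$ and small $\ell$ we obtain a stabilizing feedback \eqref{eq:fb}, so $K_*<\infty$.

\emph{Lower bound.} Let $K>K_*$. Proposition~\ref{prop:exist} gives $T(K)<\infty$. Let $T'>T(K)$, and choose $T<T'$ and a $T$-admissible $\mu$ with $\|\mu\|\le K$. For large $N$, the number $\gamma=(\log\log N)/T'$ satisfies the hypothesis of Proposition~\ref{prop:disc}. Hence $\gamma_N(K)\ge(\log\log N)/T'$, already with equally spaced delays. Comparison with Theorem~\ref{thm:upper} and \eqref{eq:member} shows that $T(K)>0$. Letting $T'\to T(K)$ gives
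\[
\liminf_{N\to\infty}\frac{\gamma_N(K)}{\log\log N}\ge\frac1{T(K)}.
\]

\emph{Upper bound.} Let $T>0$ satisfy $\limsup_N\gamma_N(K)/\log\log N>1/T$. It suffices to prove that $T(K)\le T$. By \eqref{eq:member}, there are feedbacks $\mu_k$ with $\|\mu_k\|\le K$ whose characteristic functions $\Delta_k$ satisfy the hypotheses of Proposition~\ref{prop:compact}, with gain bound $\|A\|+K\|bc\|$. Along a subsequence, $h_k$ converges to a function $h$ with horizon $T$, and $\mu_k$ converges weak-$*$ to a measure $\mu$ with $\|\mu\|\le K$. In particular, $\Delta_k\to\Delta_\mu$ on $\Real s>0$.

Fix $s_1>0$ with $\Delta_\mu(s_1)\ne0$. Then, locally uniformly on $\mathbb C$,
\[
\Delta_k(s)=\Delta_k(s_1)\exp\Bigl(n\int_{s_1}^sh_k\Bigr)\longrightarrow\Delta_\mu(s_1)\exp\Bigl(n\int_{s_1}^sh\Bigr).
\]
By the maximum principle, the entire functions $\widehat\mu_k=(\Delta_k-P)/Q$ also converge locally uniformly. Thus $\widehat\mu$ has an entire extension, $\Delta_\mu$ has no root, and $\Delta_\mu'/\Delta_\mu=nh$. The measure $\mu$ is $T$-admissible, so $T(K)\le T$.
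\end{proof}

\section{Illustration: the constant for the integrator}\label{sec:illus}

We do not have a closed form for $T(K)$, but for the integrator it can be located within a factor $1.44$. The upper estimate uses Buchstab's function from sieve theory. The identity for its Laplace transform used below is classical; see \citet[Chapters~III.5--III.6]{Ten}.

\begin{thm}\label{thm:kappa}
For the integrator, let $\kappa=T(1)$. Then $1\le\kappa<1.44$ and, for every $K>0$,
\[
\gamma_N(K)\sim\frac K\kappa\log\log N\qquad(N\to\infty).
\]
\end{thm}

\begin{proof}
The asymptotic formula follows from Theorem~\ref{thm:main} and the scaling relation $\gamma_N(K)=K\gamma_N(1)$.

\emph{Lower estimate.} Let $\mu$ be $T$-admissible with $\|\mu\|\le1$, and let $q$ be the mass of its negative part. Let $X$ solve $X'=-\mu*X$ with $X(0)=1$ and zero past. The computation in Proposition~\ref{prop:trace} gives $\Delta_\mu'/\Delta_\mu=\widehat\chi$, where $|\chi(t)|\le e^t$ and
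\[
\chi(t)=1-\int_{[0,t]}\Bigl[\int_0^{t-\tau}X(r)\,dr+\tau X(t-\tau)\Bigr]d\mu(\tau).
\]
Suppose that $X$ has a first zero $t_0<1$, and let $Y=\max_{[0,t_0]}X$. Then $X'\ge-Y$ on $[0,t_0]$, so $X(t_0)\ge Y(1-t_0)>0$, a contradiction. Thus $X>0$ on $[0,1)$, and Gronwall's inequality gives $X(t)\le e^{qt}$ there. For $t<1$, the bracket therefore lies in $[0,te^q]$, and
\[
\chi(t)\ge1-(1-q)e^qt\ge1-t>0.
\]
Proposition~\ref{prop:support} yields $T\ge1$.

\emph{Upper estimate.} Buchstab's function $\omega$ vanishes on $[0,1)$ and satisfies $t\omega(t)=1+\int_0^{t-1}\omega$ for $t\ge1$. In particular, $0\le\omega\le1$. Taking Laplace transforms shows that
\[
E(s)=s\bigl(1+\widehat\omega(s)\bigr)=s+e^{-s}+\int_1^\infty e^{-st}\omega'(t)\,dt
\]
satisfies $E'(s)=s^{-1}(1-e^{-s})E(s)$. Hence $E$ extends to an entire function without roots, and $E'/E$ has horizon $1$. We have $E(s+\frac12)=\Delta_\mu(s)$ for the $1$-admissible measure
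\[
\mu=\tfrac12\delta_0+e^{-1/2}\delta_1+e^{-t/2}\omega'(t)\mathbf 1_{t>1}\,dt.
\]
Scaling by $\rho=\|\mu\|$ gives $\kappa\le\|\mu\|$.

On $(1,2)$, $|\omega'(t)|=t^{-2}$. Bounding $e^{-t/2}$ by its chord gives
\[
\int_1^2e^{-t/2}|\omega'(t)|\,dt\le(1-\log2)e^{-1/2}+\bigl(\log2-\tfrac12\bigr)e^{-1}<0.258.
\]
For $t>2$, we have $t\omega'(t)=\omega(t-1)-\omega(t)$. Hence $I=\int_2^\infty e^{-t/2}|\omega'(t)|\,dt$ is finite and $|\omega'(t)|\le\frac12\int_{t-1}^t|\omega'|$. Fubini's theorem gives
\[
I\le\frac1{2e}\int_1^2\frac{r-1}{r^2}\,dr+\frac I2,
\]
so $I\le(\log2-\frac12)/e<0.072$. Altogether, $\|\mu\|<0.5+0.607+0.258+0.072<1.44$.
\end{proof}

For the integrator with a gain bound, assigning a dominant real root of maximal multiplicity is thus optimal with one or two delays. By Theorems~\ref{thm:mid} and~\ref{thm:kappa}, it is not optimal for any sufficiently large number of delays.

\appendix

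\section{Properties of quasipolynomials}\label{app}

The first lemma is a classical argument of Gauss--Lucas type. Differentiation of stable quasipolynomials was used in a similar way by \citet{KNMM}.

\begin{lem}\label{lem:GL}
Let $F(s)=s+a_0+\sum_ja_je^{-s\tau_j}$, with real coefficients and $0\le\tau_j\le r$, where $r>0$. If $F$ has no root in an open right half-plane, then $\Real(F'/F)>-r/2$ there. In particular, $F+F'/r$ has no root in that half-plane.
\end{lem}

\begin{proof}
The assertion is clear if $F$ is a polynomial. Otherwise, it suffices to prove the inequality when $r$ is the largest delay that actually occurs in $F$. The function $F$ has order one and is not an exponential, so it has roots $s_k$, and $\sum_k(1+|s_k|)^{-3/2}<\infty$. Comparing the terms of $F$ gives $|\Real s_k|=O(\log(2+|s_k|))$. Hence $\sum_k|\Real s_k|/(1+|s_k|^2)<\infty$, and Hadamard's factorization gives a real constant $c$ with
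\[
\Real\frac{F'(s)}{F(s)}=c+\sum_k\Real\frac1{s-s_k}.
\]
Add the values at $s=x$ and $s=-x$, and let $x\to+\infty$. The left-hand side tends to $-r$. The right-hand side equals
\[
2c+\sum_k\frac{2(x^2-|s_k|^2)\Real s_k}{|x^2-s_k^2|^2}.
\]
For all but finitely many $k$ we have $\Real s_k^2\le0$, and so $|x^2-s_k^2|\ge\max\{x^2,|s_k|^2\}$. The sum therefore tends to $0$ by dominated convergence, and $c=-r/2$. Each term $\Real\frac1{s-s_k}$ is positive in the given half-plane.
\end{proof}

For $D\ge3$, let $\mathcal E_D$ be the set of functions $f(y)=\sum_kp_k(y)e^{i\rho_ky}$ on $\mathbb R$, with real $\rho_k$ and nonzero complex polynomials $p_k$ such that $\sum_k(\deg p_k+1)\le D$.

The inequality of \citet{Nazarov} provides an absolute constant $A\ge1$ with the following property. If $f$ is a linear combination of at most $D$ exponentials $e^{i\rho y}$ with real $\rho$, $I$ is a bounded interval, and $U\subset I$ has positive measure, then
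\begin{equation}\label{eq:Naz}
\sup_I|f|\le\bigl(A|I|/|U|\bigr)^D\sup_U|f|.
\end{equation}
The inequality extends to all $f\in\mathcal E_D$: replace $p_k(y)$ by $p_k((e^{i\varepsilon y}-1)/(i\varepsilon))$ and let $\varepsilon\to0$.

\begin{lem}\label{lem:mean}
Let $f\in\mathcal E_D$ be nonzero, let $b>0$, and put $\Pi_b(y)=b/(\pi(b^2+y^2))$. For every $y_0\in\mathbb R$,
\[
\log|f(y_0)|\le\int_{\mathbb R}\log|f(y_0+y)|\,\Pi_b(y)\,dy+AD.
\]
\end{lem}

\begin{proof}
Let $I=[y_0-R,y_0+R]$. By \eqref{eq:Naz}, the subset of $I$ where $|f|<e^{-t}\sup_I|f|$ has measure at most $A|I|e^{-t/D}$. Integrating over $t>0$ gives
\[
\log|f(y_0)|\le\log\sup_I|f|\le\frac1{2R}\int_I\log|f|+AD.
\]
Now integrate with respect to the probability measure $-2R\,\Pi_b'(R)\,dR$ on $(0,\infty)$. Fubini's theorem applies because $\log^+|f|$ grows at most logarithmically.
\end{proof}

The last lemma uses a polynomial with a prescribed root on the unit circle and norm close to $1$. This device comes from Tur\'an's power sum theory, where sharper versions are due to \citet{Halasz}.

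\begin{lem}\label{lem:rec}
For $f\in\mathcal E_D$ and $y_0,\ell\in\mathbb R$,
\[
|f(y_0)|\le e^3D^3\max_{1\le l\le D^3}|f(y_0+l\ell)|.
\]
\end{lem}

\begin{proof}
Put $r=1-1/D$ and $J=D^2$, and define the polynomial
\[
q(w)=1-\frac{(1-r)w}{1-rw}\cdot\frac{1-(rw)^J}{1-r^J}.
\]
It has degree $J$, with $q(0)=1$ and $q(1)=0$. Since $r^J\le e^{-D}$, we have, for $|w|=1$,
\[
|q(w)|\le\Bigl|\frac{1-w}{1-rw}\Bigr|+\frac{2r^J}{1-r^J}\le\frac2{1+r}+\frac2{e^D-1}\le1+\frac3D.
\]
The polynomial
\[
W(w)=\prod_kq\bigl(e^{-i\rho_k\ell}w\bigr)^{\deg p_k+1}=\sum_{l=0}^{D^3}c_lw^l
\]
is therefore bounded by $e^3$ on the unit circle. Hence $|c_l|\le e^3$, and $c_0=1$. Since $W$ vanishes at $e^{i\rho_k\ell}$ to order greater than $\deg p_k$ for every $k$, we have $\sum_lc_lf(y_0+l\ell)=0$. Isolating the term $l=0$ gives the result.
\end{proof}

\end{document}
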